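# Random damping can be exactly invisible in the sampled velocity of Brownian yet non-Gaussian diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuating damping and fluctuating diffusivity both turn Langevin dynamics into Brownian yet non-Gaussian diffusion. For sampled velocities, a standard way to separate them is to test the residuals of an autoregressive fit for independence. We show that this test, and every other, can fail completely. Take an AR(1) process with coefficient $0<\phi<1$ whose i.i.d. noise is a Gaussian scale mixture with finite kurtosis and satisfies a logarithmic regularity condition, as Laplace noise does. We construct a stationary mixing medium with random damping whose sampled velocity has exactly the same law. No such medium is uniformly mixing, and none exists if the law of the noise variance has a singular part. In the limit of uniformly small fluctuations of the noise variance, the largest variance of the autoregressive coefficient that can be hidden is $(1-\phi^2)^2\kappa/12$, where $\kappa$ is the excess kurtosis of the noise.

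## 1. Introduction

Tracers in soft and biological matter often combine a linear mean-squared displacement with a non-Gaussian displacement distribution [1]. The usual explanation is that the particle sees random local parameters, as in superstatistics [2] and diffusing diffusivity [3, 4]. Recent work treats both randomly modulated noise [5] and randomly varying friction [6]. An experimenter would like to know which parameter fluctuates.

Ślęzak, Burnecki and Metzler [7] turned this into a problem of time series analysis. They showed that the Langevin equation

$$dV(t)=-\Lambda(t)V(t)\,dt+\sqrt{D(t)}\,dB(t),\tag{1}$$

sampled at intervals $\Delta t$, is the random coefficient autoregressive process

$$V_k=\Phi_kV_{k-1}+\Theta_kW_k,\tag{2}$$

with standard Gaussian white noise $W_k$. If $\Phi_k=\phi$ is constant and the $\Theta_k$ are i.i.d., the residuals $Z_k=V_k-\phi V_{k-1}$ are independent. For i.i.d. random $\Phi_k$ they retain a non-linear memory, which [7] detects by the codifference.

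Statistical tests for coefficient randomness are likewise built mainly for i.i.d. coefficients [8–11]. Proïa and Soltane [12] allow moving average coefficients and detect their correlation. Random coefficient models are also known to share conditional moments with ARCH models [13], but there the residuals are dependent in both descriptions. To our knowledge, it has not been decided whether random damping can produce exactly independent residuals.

We show that it can, so the diagnostic of [7] has no extension to all ergodic media, even those with exponentially decaying correlations. We also find conditions that exclude such examples, and the sharp size of the effect for weak heterogeneity. All results concern the sampled velocity.

Section 2 sets up the problem. Section 3 derives an identity between Gaussian mixtures, from which section 4 builds the medium. Section 5 treats the consequences for memory, non-Gaussianity and estimation. A discussion follows in section 6, and the appendix contains a moment calculation.

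## 2. Heterogeneous media and autoregressive models

### 2.1. Hidden damping

A *medium* is a stationary ergodic sequence $M=(\Phi_k,\Theta_k)_{k\in\mathbb Z}$, independent of $W$, with $0<\Phi_k\le1$, $\Theta_k>0$ and

$$S_k^2=\Theta_k^2+\Phi_k^2\Theta_{k-1}^2+\Phi_k^2\Phi_{k-1}^2\Theta_{k-2}^2+\dots<\infty .$$

Its velocity is the series obtained by iterating (2). Given $M$, it is a centred Gaussian Markov chain with variances $S_k^2$. Every medium with $\Phi_k<1$ comes from (1): on the $k$th sampling interval take $\Lambda=-\ln\Phi_k/\Delta t$ and $D=2\Lambda\Theta_k^2/(1-\Phi_k^2)$.

The reference process $\mathrm{AR}(\phi,\nu)$ is the stationary solution of

$$V_k=\phi V_{k-1}+\sqrt{R_k}\,W_k,\qquad 0<\phi<1,$$

where the $R_k>0$ are i.i.d. with law $\nu$ and independent of $W$. We always assume $\mathbb ER^2<\infty$. The excess kurtosis of the noise is $\kappa=3\operatorname{Var}R/(\mathbb ER)^2$.

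A medium *mimics* $\mathrm{AR}(\phi,\nu)$ if its whole velocity sequence has the same law. It has *hidden damping* if, in addition, $\epsilon_k=\Phi_k-\phi$ is not almost surely zero. Our regularity condition is the following.

> **(U)** The law of $R^{-1/2}$ is a mixture of uniform laws on a random bounded interval $I\subset(0,\infty)$ with $\mathbb E\ln^+(1/|I|)<\infty$.

This holds whenever $R^{-1/2}$ has a density of bounded variation. Indeed, slicing the density horizontally gives a mixture in which $\mathbb E|I|^{-1}$ is half the total variation. Examples include gamma and log-normal $R$, hence Laplace noise. Another is the exponential amplitude used to illustrate varying diffusivity in figure 7(c) of [7].

### 2.2. Gaussian mixtures

Call two random quadratic forms *equivalent*, $P\sim P'$, if $P(v)$ and $P'(v)$ have the same law for each fixed vector $v$. Then $\mathbb Ee^{-P(v)/2}=\mathbb Ee^{-P'(v)/2}$. Equivalence is preserved by mixing and by adding an independent form. Deterministic bounds $P_-\le P\le P_+$ pass to $P'$, as one sees by checking rational $v$.

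Equivalent forms need not have the same law. This degeneracy is familiar in diffusion MRI [14] and is related to Ásgeirsson's mean value theorem [15]. The connection between Gaussian mixtures and sums of powers of quadratic forms is studied in [16]. The difficulty here is to use the degeneracy along an infinite trajectory while keeping every Gaussian component Markov. Theorem 2 will show that no finitely dependent construction can do so.

## 3. Transfer of randomness along the trajectory

Throughout, $U$ with or without indices or primes denotes independent uniform variables on $[-1,1]$. For $v=(v_0,\dots,v_n)$ put $z_k=v_k-\phi v_{k-1}$. A form is *tridiagonal* if it contains only the monomials $v_k^2$ and $v_{k-1}v_k$. Positive definite tridiagonal forms are the exponents of Gaussian Markov chains.

A term $sUv_n^2$ in the exponent makes the last autoregressive coefficient random. We will trade a term of this kind at time $0$, together with fluctuations of the noise, for a typically larger term at time $n$.

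### 3.1. A sum of squares

Set

$$\rho=\frac{1-\phi^2}{1+\phi^2},\qquad \gamma=\rho\sqrt{\frac{1-\phi^4}{2}},$$

and, for three variables $p,w,q$,

$$A=(1+\phi^2)w-\frac{2\phi}{1+\phi^2}(q+\phi^2p),\qquad B=\rho\sqrt{\frac{1+\phi^4}{2}}\,(q-p).$$

Comparing coefficients gives

$$A^2+B^2+\gamma^2(q^2-p^2)=(q-2\phi w+\phi^2p)^2+(1-\phi^2)^2(w^2-pq).\tag{3}$$

For $(p,w,q)=(x^2,xy,y^2)$ the right side is $(y-\phi x)^4$. The form $B$ then vanishes only for $y=\pm x$, where $A=\pm(1\mp\phi)^2x^2$. Hence there is $\lambda=\lambda(\phi)>1$ with $A^2+B^2\ge(\lambda^2-1)\gamma^2y^4$.

For $0<t\le1$ let $t_k=\min(1,\lambda^kt)$. It follows that

$$z_k^4+\gamma^2t_{k-1}^2v_{k-1}^4-\gamma^2t_k^2v_k^4\ge0 .$$

A non-negative binary quartic is the squared modulus of a complex quadratic form. This one therefore equals $A_k^2+B_k^2$ for real quadratic forms in $(v_{k-1},v_k)$. We choose them measurably in $t$, and take $A_k=A$, $B_k=B$ when $t_{k-1}=1$. Their coefficients are uniformly bounded. Summation yields

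$$(\gamma tv_0^2)^2+\sum_{k=1}^nz_k^4=\sum_{k=1}^n(A_k^2+B_k^2)+(\gamma t_nv_n^2)^2 .$$

Let $\xi=(\xi_0,\dots,\xi_{2n})$ be spherically symmetric. The law of its scalar product with a vector depends only on the length of that vector. Thus

$$L_t:=\gamma t\xi_0v_0^2+\sum_{k=1}^n\xi_kz_k^2\ \sim\ L_t':=\sum_{k=1}^n(\xi_kA_k+\xi_{n+k}B_k)+\gamma t_n\xi_0v_n^2 .\tag{4}$$

### 3.2. Uniform fluctuations

A *box form* with positive widths $s,r_1,\dots,r_n$ is

$$P=sU_0v_0^2+\sum_{k=1}^nr_kU_kz_k^2 .$$

Fix $N\ge2$, and put $d=N+1$ and $\eta=(4d)^{-2}$.

**Lemma.** *Let $n\le N$ and $r=\min_kr_k$. There are a random tridiagonal form $P'$ and random numbers $s'>0$ and $Y\in(0,1]$, jointly independent of $U$, such that*

$$P\sim P'+s'Uv_n^2,\qquad Y\min(\lambda^ns,\gamma r)\le s'\le r,\qquad \mathbb EY^{-1/2}\le16d^2 .$$

*Proof.* Let $\xi$ be uniform in the unit ball of $\mathbb R^{2n+1}$. Put

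$$t=\min\Big(1,\frac s{\gamma r}\Big),\qquad x_0=\frac{\gamma tr\xi_0}{2s},\qquad x_k=\frac{r\xi_k}{2r_k}\quad(1\le k\le n),$$

so that $|x_k|\le1/2$. Cut the range of each $U_k$ at the two points $\pm(1-\eta)+\eta x_k$. All three pieces have half-length at least $\eta/4$.

All the $U_k$ fall in their middle pieces with probability $(1-\eta)^{n+1}\ge1-\eta d$, whatever $\xi$ is. On this event $\xi$ is still uniform in the ball, and $U_k=(1-\eta)U_k'+\eta x_k$. Hence

$$P=(1-\eta)\Big(sU_0'v_0^2+\sum_k r_kU_k'z_k^2\Big)+\frac{\eta r}2L_t .$$

Replace $L_t$ by $L_t'$. Given $\xi'=(\xi_1,\dots,\xi_{2n})$ we have $\xi_0=\sqrt{1-|\xi'|^2}\,U$. This gives the required shape, with

$$s'=\tfrac\eta2\sqrt{1-|\xi'|^2}\,\min(\lambda^ns,\gamma r).\tag{5}$$

On the complementary event, condition on $\xi$ and on the pieces. Then $P$ is a fixed tridiagonal form plus a box form whose widths have been multiplied by factors in $[\eta/4,1]$. Repeat the procedure on that box form. The number $G$ of repetitions satisfies $\mathbb P(G\ge g)\le(\eta d)^g$. The procedure therefore stops almost surely and produces an equivalent form.

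Take $Y=(\eta/4)^G\frac\eta2\sqrt{1-|\xi'|^2}$, with $\xi'$ from the last round, which is independent of $G$. We have

$$\mathbb E(4/\eta)^{G/2}\le\sum_{g\ge0}(2d\sqrt\eta)^g=2,\qquad \mathbb P(1-|\xi'|^2\le u)\le(2n+1)u.$$

Consequently $\mathbb EY^{-1/2}\le2\cdot4\sqrt2\,d\cdot\frac43(2n+1)^{1/4}\le16d^2$. ∎

## 4. A stationary medium with hidden damping

**Theorem 1.** *Let $0<\phi<1$ and let $\nu$ satisfy (U). There is a medium, mixing in the sense of ergodic theory, which mimics $\mathrm{AR}(\phi,\nu)$ and in which $\Phi_0$ has a density supported in a compact subset of $(0,1)$.*

*If $R^{-1/2}$ has a density of bounded variation with compact support in $(0,\infty)$, the medium can be chosen so that covariances between Lipschitz functions of $(\Phi_0,\Theta_0)$ and of $(\Phi_j,\Theta_j)$ decay exponentially in $j$.*

For the proof, fix a large $N$ and then a small $\delta>0$ such that

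$$\lambda^{N-1}\ge4N(64d^2)^2,\qquad \delta\le\frac1{2d},\qquad 6\delta\phi^{-2N}\le\tfrac12\min(\phi,1-\phi).\tag{6}$$

### 4.1. One block

Let $\pi_{a,s}(v)$ be the probability density proportional to $\mathbb Ee^{-(a+sU)v^2/2}$. It is the Gaussian mixture whose precision (inverse variance) lies in $[a-s,a+s]$ and has a uniformly distributed square root. Cutting this interval into pieces expresses $\pi_{a,s}$ as a mixture of densities of the same kind.

By (U), the noise density is a mixture of densities $\pi_{\tau,r}$. We call $(\tau,r)$ the *label*. Bisect the precision intervals until $r\le\delta\min(1,\tau^2)$. If the piece containing $1/R$ arose by bisection, its parent violated this inequality and had centre at least $1/(2R)$. Therefore

$$r\ge\min\big(|I|^2/2,\ \delta/2,\ \delta/(8R^2)\big).$$

Thus $\mathbb E\ln(1/r)<\infty$. Under the stronger hypothesis of the theorem, $\mathbb Er^{-1/2}<\infty$.

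A *state* is a pair $(a,s)$ with $0<s\le\delta\min(1,a)$. Start the reference recursion from $V_0\sim\pi_{a,s}$ and run it for $n\le N$ steps. Given the labels, the joint density is proportional to $\mathbb Ee^{-(Q_0+P)/2}$, where $P$ is a box form and

$$Q_0=av_0^2+\sum_{k=1}^n\tau_kz_k^2 .$$

By the lemma we may replace $Q_0+P$ by $Q=Q_0+P'+s'Uv_n^2$. Equivalence gives

$$|Q-Q_0|\le sv_0^2+\sum_k r_kz_k^2\le\delta Q_0.\tag{7}$$

Normalising the Gaussians reweights the law of $Q$ by $(\det Q)^{-1/2}$. This changes probabilities by at most the factor $((1+\delta)/(1-\delta))^{d/2}\le2$. From now on we use the reweighted law, so $\mathbb EY^{-1/2}\le32d^2$ conditionally on the state and labels.

Completing squares from the left gives

$$Q=(a'+s'U)v_n^2+\sum_{k=1}^n\frac{(v_{k-1}-\beta_kv_k)^2}{\omega_k},$$

where $a'$, $\beta_k$ and $\omega_k>0$ do not involve $U$. Given everything except $U$, the block can thus be generated backwards:

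$$V_n\sim\pi_{a',s'},\qquad V_{k-1}=\beta_kV_k+\sqrt{\omega_k}\,W_k',\tag{8}$$

with independent standard Gaussian $W_k'$. Minimising over $\{v_n=1\}$ and using (7) shows that $a'\pm s'$ lie within factors $1\pm\delta$ of a common number. Hence $s'\le\delta a'$. Also $s'\le\delta$, so $(a',s')$ is again a state.

Next we bound the forward coefficients of the Gaussian chain with exponent $Q$. They satisfy $\Phi_k-\phi=\operatorname{Cov}(z_k,v_{k-1})/\operatorname{Var}v_{k-1}$. Write $(z_0,\tau_0,r_0)=(v_0,a,s)$. By inversion of (7), the covariance matrix of $(z_0,\dots,z_n)$ is

$$\operatorname{diag}\big(1/(\tau_j+r_j)\big)+E,\qquad 0\le E\le\operatorname{diag}(3r_j/\tau_j^2).$$

Here $r_j\le\delta$ for all $j$, and $r_k\le\delta\tau_k^2$ for $k\ge1$. The Cauchy–Schwarz inequality for $E$ gives $|\operatorname{Cov}(z_k,v_{k-1})|\le3\delta\sum_{j<k}\tau_j^{-1}$, while $\operatorname{Var}v_{k-1}\ge\frac12\phi^{2N}\sum_{j<k}\tau_j^{-1}$. By (6),

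$$\phi/2\le\Phi_k\le(1+\phi)/2.\tag{9}$$

### 4.2. Joining the blocks

Choose a point $(\tau_*,r_*)\in(0,\infty)^2$ in the support of the label law, and put

$$a_*=(1-\phi^2)\tau_*,\qquad s_*=\eta\gamma r_*/8.$$

This is a state because $\gamma\le1-\phi^2$. Start there and iterate section 4.1, choosing each block length to be $N-1$ or $N$ by a fair coin.

We add one rule, in the spirit of Markov chain splitting [17]. Whenever a new precision interval contains $[a_*-2s_*,a_*+2s_*]$, cut it at $a_*\pm s_*$ and select a piece with its mixture probability. The states $(a_j,s_j)$ at the block ends $T_j$ then form a Markov chain, and

$$s_{j+1}\ge Y\min(\lambda^{N-1}s_j,\tilde r),\qquad \tilde r=\min\big(\gamma\min_kr_k,\ s_*/2\big).\tag{10}$$

Each step only refines a mixture representation. The resulting laws are consistent and define a joint process in which $V$ obeys the reference recursion. The variables $W_k'$ in (8) are independent of all choices made in the construction. The law of $V_k$ converges to the stationary law, which has no atom at zero. Hence the variances in any representations of the $V_k$ as Gaussian scale mixtures are tight in $(0,\infty)$, and so are the $a_j$.

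A one-dimensional Gaussian scale mixture determines its mixing law, by uniqueness of the Laplace transform. Stop at time $m=T_J$ and draw the last precision, so that $(V_0,\dots,V_m)$ becomes conditionally Gaussian. By this uniqueness, given the choices in the first $j$ blocks, the precision of $V_{T_j}$ has the mixing law of $\pi_{a_j,s_j}$. Each block therefore has an exponent distributed as in section 4.1, and (9) holds throughout. It follows that

$$\beta_{k+1}\cdots\beta_m=\Phi_{k+1}\cdots\Phi_m\,S_k^2/S_m^2\tag{11}$$

tends to zero in probability as $J\to\infty$.

We may therefore iterate (8) indefinitely. Given all choices, $V$ is a Gaussian Markov chain with

$$S_k^2=\omega_{k+1}+\beta_{k+1}^2\omega_{k+2}+\cdots,\qquad \Phi_k=\frac{\beta_kS_k^2}{\omega_k+\beta_k^2S_k^2},\qquad \Theta_k^2=\frac{\omega_kS_k^2}{S_{k-1}^2}.\tag{12}$$

The uniqueness argument applies to this representation too, so its blocks have the laws of section 4.1 and satisfy (9). Given the first $j$ blocks, with $T_j\ge k$, the variable $S_{T_j}^2$ has a density, and $\Phi_k$ is a smooth function of it with positive derivative. Hence $\Phi_k$ has a density.

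### 4.3. Stationarity and decay of correlations

By Jensen's inequality, the conditional mean of $\ln(1/Y)$ is at most $2\ln(32d^2)$. From (10),

$$\mathbb E\Big[\ln\frac{s_j}{s_{j+1}}\,\Big|\,a_j=a,\ s_j=s\Big]\le2\ln(32d^2)+\mathbb E\max\Big(-(N-1)\ln\lambda,\ \ln\frac s{\tilde r}\Big).$$

The right side is bounded by a constant $C>0$. By (6) and dominated convergence, it is at most $-1$ for $s$ below some $\underline s>0$. Since $\ln(1/s_j)\ge0$, summation gives

$$\liminf_{J\to\infty}\frac1J\sum_{j<J}\mathbb P(s_j\ge\underline s)\ge\frac1{1+C}.$$

Together with tightness of $a_j$, this shows that some compact set of states is visited with positive mean frequency.

Call a block *quiet* if its labels are within $\theta$ of $(\tau_*,r_*)$, if $G=0$, and if $|\xi'|$ and all $|U_k'|$ are at most $\theta$. For fixed $\theta>0$, the probability of this event is bounded below uniformly in the state. As $\theta\to0$, the new state of a quiet block, before any cut, is given locally uniformly by

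$$\frac1{a'}=\frac{\phi^{2n}}a+\frac{1-\phi^{2n}}{a_*},\qquad s'=\min(\eta\lambda^ns/2,\ 4s_*),$$

see (5). Here $\eta\lambda^n/2\ge4$, so the iterates converge to $(a_*,4s_*)$, near which the cutting rule applies. From any compact set of states, $(a_*,s_*)$ is therefore reached within a bounded number of blocks with probability bounded below.

The state $(a_*,s_*)$ thus has positive mean frequency, and hence a finite mean return time. A return is possible after one quiet block of either length. So $(\beta_k,\omega_k)$ is a regenerative sequence with aperiodic cycles of finite mean length. The shifts of such a sequence converge in total variation to a stationary mixing sequence [18, ch. VI].

Apply (12) to this limit. The bound (9) and the existence of a density survive convergence in total variation, and the limiting velocity is $\mathrm{AR}(\phi,\nu)$. The variables $W_k=(V_k-\Phi_kV_{k-1})/\Theta_k$ are standard Gaussian white noise independent of the medium. By (9), $V$ is the series solution of (2). This proves the first assertion.

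Under the stronger hypothesis, let the noise precisions lie in $[\tau_-,\tau_+]\subset(0,\infty)$. By (7) and induction, every $Q$ lies between the forms $\tau_\pm\big((1-\phi^2)v_0^2+\sum z_k^2\big)$. Therefore

$$a_j\pm s_j,\ S_k^{-2}\ \in\ (1-\phi^2)[\tau_-,\tau_+].\tag{13}$$

Also, (6) and (10) give

$$\mathbb E\big[s_{j+1}^{-1/2}\mid a_j,s_j\big]\le\tfrac12s_j^{-1/2}+32d^2\,\mathbb E\tilde r^{-1/2}.\tag{14}$$

This is a geometric drift condition, and $(a_*,s_*)$ is uniformly accessible from its sublevel sets. The return time then has an exponential moment, and the regenerative sequence mixes at an exponential rate [17, ch. 15]. By (11) and (13), truncating the series in (12) causes a uniformly exponentially small error. Truncation after $\lfloor j/2\rfloor$ terms proves the second assertion. ∎

## 5. Statistical consequences

In the medium of Theorem 1 the residuals are exactly i.i.d. Their codifference vanishes at every non-zero lag and every argument. Any test, on a trajectory of any length, rejects with the same probability as under constant damping. We now examine the limits of this phenomenon.

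### 5.1. Memory

Hidden damping is necessarily uncorrelated. In a mimicking medium, let $F$ be a square integrable function of $V_{j-1},V_{j-2},\dots$. Independence of $Z_j$ from the past, followed by (2), gives

$$0=\mathbb E\frac{FZ_jV_{j-1}}{V_{j-1}^2+\theta}=\mathbb E\frac{F\epsilon_jV_{j-1}^2}{V_{j-1}^2+\theta}\longrightarrow\mathbb E[F\epsilon_j]\qquad(\theta\downarrow0).$$

Taking $F=1$ gives $\mathbb E\Phi_0=\phi$. Taking $F=Z_0V_{-1}/(V_{-1}^2+\theta')$ and letting $\theta'\downarrow0$ gives $\mathbb E[\epsilon_0\epsilon_j]=0$ for $j\ge1$.

Some dependence is nevertheless unavoidable. Let $\varphi(j)$ be the supremum of $|\mathbb P(E'\mid E)-\mathbb P(E')|$ over events $E$ of the medium up to time $0$ and $E'$ from time $j$ on. The medium is *uniformly mixing* if $\varphi(j)\to0$. This includes all finitely dependent media and all irreducible aperiodic finite Markov chains.

**Theorem 2.** *A uniformly mixing medium cannot have hidden damping.*

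*Proof.* Suppose the medium mimics $\mathrm{AR}(\phi,\nu)$. Condition on $|V_0|>u$ and let $u\to\infty$. Then $V_j/V_0\to\phi^j$ in probability. Given $M$ and $V_0$, this ratio is symmetric about $\Phi_1\cdots\Phi_j$. Hence $\Phi_1\cdots\Phi_j\to\phi^j$ in probability for every $j$, and so $\epsilon_j\to0$.

On the other hand, $\mathbb P(|V_0|>u\mid M)$ depends only on the medium up to time $0$. Thus

$$\mathbb P\big(|\epsilon_j|>\theta\ \big|\ |V_0|>u\big)\ge\mathbb P(|\epsilon_0|>\theta)-\varphi(j).$$

Let $u\to\infty$ and then $j\to\infty$. ∎

### 5.2. Non-Gaussianity

Non-Gaussian noise alone is not sufficient to hide damping.

**Theorem 3.** *Let a medium mimic $\mathrm{AR}(\phi,\nu)$. Then $\Phi_0=\phi$ almost surely in each of the following cases.*

*(a) The law $\nu$ has a non-zero singular part, for instance an atom.*

*(b) The mean damping $\mathbb E\ln(1/\Phi_0)$ is finite, and $R^{-1/2}$ lies in $I_n$ with probability $p_n$, where $\sum p_n=1$ and $\sum p_n\ln(1/|I_n|)=\infty$. Here the $I_n\subset[1,2]$ are non-degenerate compact intervals, each at positive distance from the union of the others.*

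Suppose that $R^{-1/2}$ is uniform within each of a family of such separated levels. Theorems 1 and 3 show that hidden damping of finite mean exists **if and only if** $\sum p_n\ln(1/|I_n|)<\infty$. The logarithm in (U) is therefore sharp.

*Proof.* Let $X$ be $V_{-1}$ or $Z_j$ with $j\ne0$. Denote by $\alpha,b,c$ the conditional expectations of $Z_0^2,Z_0X,X^2$ given $M$. Then $\alpha$ has law $\nu$. Since $Z_0$ and $X$ are independent, the characteristic function of $Z_0+tX$ gives

$$\alpha+2tb+t^2c\overset d=\alpha+t^2c',\tag{15}$$

where $c'$ is an independent copy of $c$. Apply a $C^2$ function $F$ with bounded $F'$ and $F''$, and differentiate twice at $t=0$. This is permitted by $\mathbb ER^2<\infty$ and yields

$$2\,\mathbb E[F''(\alpha)b^2]=\mathbb E[F'(\alpha)(\mathbb Ec-c)].\tag{16}$$

For $j\ge1$, recursion (2) also gives

$$\mathbb E[Z_0Z_j\mid M]=\epsilon_j\Phi_{j-1}\cdots\Phi_1\big(\alpha+\phi\,\mathbb E[Z_0V_{-1}\mid M]\big).\tag{17}$$

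(a) Take $F'(x)=\int_{-\infty}^x\psi$, with $\psi\ge0$ continuous and compactly supported. Then (16) gives $2\mathbb E[\psi(\alpha)b^2]\le\mathbb Ec\int\psi$. The measure $\mathbb E[b^2;\alpha\in dx]$ is therefore absolutely continuous.

With positive probability $\alpha$ lies in a Lebesgue null set carrying the singular part of $\nu$. On that event $b=0$ for every choice of $X$, so (17) gives $\epsilon_j=0$ for all $j\ge1$. The ergodic theorem completes the argument.

(b) Let $J_n=\{x^{-2}:x\in I_n\}\subset[1/4,1]$, so that $|J_n|\le2|I_n|$. Choose $F'$ equal to $x-\min J_n$ near $J_n$ and to zero near the other intervals. Then (16) gives

$$\mathbb E[b^2;\alpha\in J_n]\le p_n|J_n|\,\mathbb Ec.\tag{18}$$

For $X=Z_j$ the variables $\alpha,b,c$ are bounded. For small $|t|$, either side of (15) lies in a fixed small neighbourhood of $J_n$ exactly when $\alpha\in J_n$. Hence

$$\mathbb E[(\alpha+2tb+t^2c)^m;\alpha\in J_n]=\mathbb E[(\alpha+t^2c')^m;\alpha\in J_n].$$

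The coefficient of $t^{2m}$ gives $\mathbb E[c^m;\alpha\in J_n]=p_n\mathbb Ec^m$ for every $m$. So $\{\alpha\in J_n\}$ is independent of $c$.

Fix $K>\mathbb E\ln(1/\Phi_0)$. Let $E_j$ be the event that $\mathbb E[Z_{-j}^2\mid M]$ lies in some $J_n$ with $|J_n|\le e^{-4Kj}$. These events are pairwise independent, and their probabilities have infinite sum. By the Borel–Cantelli lemma for pairwise independent events, infinitely many occur almost surely.

By (18), Markov's inequality and the first Borel–Cantelli lemma, for all but finitely many of these $j$ both $|\mathbb E[Z_{-j}Z_0\mid M]|$ and $|\mathbb E[Z_{-j}V_{-j-1}\mid M]|$ are at most $e^{-Kj}$. A shift of (17) then gives, infinitely often,

$$|\epsilon_0|\le\frac{8e^{-Kj}}{\Phi_{-1}\cdots\Phi_{-j+1}}.$$

The right side tends to zero by the ergodic theorem. ∎

### 5.3. A resolution limit for parameter estimation

**Theorem 4.** *Fix $0<\phi<1$. Let $H(\zeta)$ be the supremum of $\operatorname{Var}\Phi_0/\kappa$ over all non-degenerate laws $\nu$ on $[1-\zeta,1+\zeta]$ and all media mimicking $\mathrm{AR}(\phi,\nu)$. Then*

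$$\lim_{\zeta\to0}H(\zeta)=\frac{(1-\phi^2)^2}{12}.$$

For the nearly extremal laws, every estimator of the standard deviation of $\Phi_0$ thus has mean absolute error at least $(\frac12-o(1))(1-\phi^2)\sqrt{\kappa/12}$ in one of two media, however long the trajectory is.

*Proof.* The upper bound is derived in the appendix. For the lower bound we modify section 4. We fix a large $N$ satisfying the first inequality in (6), let $\sigma\to0$, and finally let $N\to\infty$. Constants in $O(\sigma^m)$ may depend on $N$.

*The noise.* Let $X$ be a standard Gaussian variable, replaced by $0$ when its modulus exceeds $N$. Take the noise density proportional to

$$\mathbb E\exp\big(-(1+\sigma X+\sigma U/N)z^2/2\big).$$

Then $R=1+O(\sigma)$ and $\kappa\le3(1+N^{-2})\sigma^2+O(\sigma^3)$. A block now has

$$Q_0=av_0^2+\sum_kz_k^2,\qquad P=sU_0v_0^2+\sigma\sum_k(X_k+U_k/N)z_k^2 ,$$

where $X_k$ is obtained from the coordinate $\xi_k$ of a standard Gaussian vector $\xi\in\mathbb R^{2n+1}$.

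*An additional replacement.* If $s\ge\sigma N^{-9}$ and $|\xi|\le N$, put $t=N^{-11}/2$ and cut the range of $U_0$ at

$$\pm(1-1/N)+\sigma\gamma t\xi_0/s.$$

The shift has modulus at most $1/(2N)$. Call the block *successful* if $U_0$ lies in the middle piece, which has conditional probability $1-1/N$. Given success, $\xi$ is spherically symmetric and $P$ equals $\sigma L_t$ plus an independent box form. Replace $L_t$ by $L_t'$, using (4).

In every case a box form remains, with first width at least $s/(4N)$ and other widths $\sigma/N$. Apply the lemma to it and normalise the Gaussians. Then continue as in section 4, with $(\tau_*,r_*)=(1,\sigma/N)$.

The argument for (13) gives $a=1-\phi^2+O(\sigma)$, and $s\le\sigma/N$. Hence $Q-Q_0=O(\sigma)$, the reweighting factor is $1+O(\sigma)$, and (9) holds. Quiet blocks remain available, on the event that $|\xi_k|>N$ for every $k$. In (10), $s_j$ is replaced by $s_j/(4N)$, and (6) leaves enough room for (14) to remain true. We thus obtain a mimicking medium.

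Moreover, (14) gives $\mathbb Es_j^{-1/2}\le C_\phi N^{7/2}\sigma^{-1/2}$ for all $j$. Consequently

$$\mathbb P(s_j<\sigma N^{-9})\le C_\phi/N.\tag{19}$$

*The variance.* Apart from the first $O(\ln N)$ positions, each position $k$ in a successful block has $t_{k-1}=1$. Fix such a $k$. Under the Gaussian law with exponent $Q_0$, define

$$g_j=\operatorname{Cov}(v_j,z_k),\qquad h_j=\operatorname{Cov}(v_j,v_{k-1})/\operatorname{Var}v_{k-1}.$$

Then $g_j=\phi^{j-k}\mathbf 1_{j\ge k}$, and $h_j=\phi^{j-k+1}$ for $j\ge k-1$. Expanding the inverse matrix gives

$$\epsilon_k=-(Q-Q_0)(g,h)+O(\sigma^2),$$

where a quadratic form is identified with its symmetric bilinear form.

For $j\ge k$ apply (3) with

$$p=g_{j-1}h_{j-1},\qquad q=g_jh_j,\qquad w=\tfrac12(g_jh_{j-1}+g_{j-1}h_j).$$

Here $q-2\phi w+\phi^2p=(g_j-\phi g_{j-1})(h_j-\phi h_{j-1})=0$. Further, $w^2-pq$ equals $1/4$ for $j=k$ and $0$ for $j>k$. Summing over $j$ yields

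$$\sum_{j=k}^n\big(A_j(g,h)^2+B_j(g,h)^2\big)+\gamma^2g_n^2h_n^2=\frac{(1-\phi^2)^2}4 .$$

The left side is at most the sum of the squared coefficients of $\xi$ in $L_t'(g,h)$. Given success, and before reweighting, $\sigma L_t'$ is centred and independent of the rest of $Q-Q_0$. For a block starting with $s\ge\sigma N^{-9}$ we conclude that

$$\mathbb E\epsilon_k^2\ge\Big(1-\frac1N\Big)\,\mathbb E\big[\xi_0^2;|\xi|\le N\big]\,\frac{(1-\phi^2)^2}4\,\sigma^2-O(\sigma^3).$$

The expectation on the right tends to $1$ as $N\to\infty$, since $\mathbb E|\xi|^2\le2N+1$. Average over positions and blocks, using (19) and the convergence to stationarity. Divide by $\kappa$, recall that $\mathbb E\Phi_0=\phi$, and take the two limits. ∎

## 6. Discussion

The distinction drawn in [7] between constant and i.i.d. random damping persists, at the level of the velocity law, for all uniformly mixing media. It fails for media that are merely mixing, even with exponentially decaying correlations. Independent non-Gaussian residuals alone therefore do not establish constant damping.

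The hidden fluctuations can be as large as the visible ones. Write $\phi=e^{-\bar\Lambda\Delta t}$. To leading order, the nearly extremal media of Theorem 4 satisfy

$$\frac{\operatorname{sd}\Lambda}{\bar\Lambda}=\frac{\sinh(\bar\Lambda\Delta t)}{\bar\Lambda\Delta t}\,\frac{\operatorname{sd}R}{\mathbb ER}.$$

Their damping thus fluctuates, in relative terms, at least as strongly as the diffusivity inferred from an AR(1) fit.

The results have three limitations. Our Langevin realisations are constant between sampling times, are stationary under shifts by $\Delta t$, and impose no fluctuation–dissipation relation between $\Lambda$ and $D$. Necessity of the logarithmic condition is proved only for separated levels. Finally, the largest hidden variance under strong heterogeneity remains open.

## Appendix. Fourth moments and the upper bound in Theorem 4

Consider a mimicking medium with $\nu$ supported in $[1-\zeta,1+\zeta]$. Constants below depend only on $\phi$. Put

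$$m=\mathbb EV_0^2,\qquad C_j=\mathbb E[V_0V_j\mid M],\qquad \Delta_j=C_j-m\phi^{|j|}.$$

The conditional variance of any linear combination of velocities has the same law as in the reference model. Applied to $V_0$ and $V_0\pm V_1$, this gives $S_0^2=m(1+O(\zeta))$ and $\epsilon_k=O(\zeta)$ almost surely.

Adding fourth cumulants shows that $V_0$ has excess kurtosis $\rho\kappa$. Hence

$$\mathbb E\Delta_0^2=\rho\kappa m^2/3,\qquad \operatorname{Cov}(V_0^2,V_j^2)=(2+\rho\kappa)m^2\phi^{2|j|}.$$

The law of total variance and conditional Gaussianity give

$$\operatorname{Var}\sum_{k=1}^nV_k^2\ge2\sum_{k,l=1}^n\mathbb EC_{k-l}^2 .$$

Divide by $n$, let $n\to\infty$, and use $\sum_{j\in\mathbb Z}\phi^{2|j|}=1/\rho$. We obtain $\sum_{j\in\mathbb Z}\mathbb E\Delta_j^2\le\kappa m^2/2$, that is,

$$\mathcal D:=\sum_{j\ge1}\mathbb E\Delta_j^2\le\kappa m^2\Big(\frac14-\frac\rho6\Big).\tag{A.1}$$

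For $j\ge1$ we have $C_j=S_0^2\Phi_1\cdots\Phi_j$, and therefore $\Delta_j=\phi\Delta_{j-1}+\epsilon_jC_{j-1}$. Also $\mathbb E[\epsilon_jC_{j-1}]=\mathbb E[Z_jV_0]=0$ and $\mathbb E\epsilon_j=0$, so $\mathbb E[\epsilon_j\Delta_{j-1}]=0$. Squaring the recursion gives

$$\mathbb E\Delta_j^2=\mathbb E\big[(\phi^2+2\phi\epsilon_j)\Delta_{j-1}^2\big]+\mathbb E\big[\epsilon_j^2C_{j-1}^2\big].$$

Sum over $j\ge1$, using the uniform bounds on $S_0^2$ and $\epsilon_k$:

$$\mathcal D=\phi^2\big(\mathcal D+\mathbb E\Delta_0^2\big)+O(\zeta\kappa)+(1+O(\zeta))\frac{m^2\operatorname{Var}\Phi_0}{1-\phi^2}.$$

By (A.1),

$$(1-\phi^2)\mathcal D-\phi^2\,\mathbb E\Delta_0^2\le\kappa m^2\Big(\frac{1-\phi^2}4-\frac{\rho(1+\phi^2)}6\Big)=\kappa m^2\,\frac{1-\phi^2}{12}.$$

Consequently $\operatorname{Var}\Phi_0\le(1+O(\zeta))(1-\phi^2)^2\kappa/12$. ∎
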